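# The Tight Error Floor of Two-Level Normalized Federated Optimization under Generalized Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

In two-level normalized federated optimization, each of $m$ workers takes $K$ normalized stochastic steps, and the server normalizes their average displacement. Under $(L_0,L_1)$-smoothness, this method is known to reach gradient norm $O(\delta+\sigma/\sqrt{mK})$. Here $\sigma$ bounds noise and heterogeneity, and $\delta$ measures the dispersion of gradient norms within a round. We show that this floor is not sharp and determine its worst-case order. For $\delta\le\sigma$ and $m\ge6$, it is
$$\Theta\Big(\delta+\frac{\sqrt{\delta\sigma}}{(mK)^{1/4}}+\frac{\sigma}{m^{3/4}K^{1/2}}\Big).$$
The upper bound is dimension-free and requires no change to the algorithm and no additional assumption. The lower bound holds for every pair of constant stepsizes. For oracles that are Lipschitz in mean, the last term becomes $\sigma/(mK)^{3/4}$, which is again tight. Without server normalization, the floor is $\Theta(\sqrt{\delta\sigma})$ regardless of $m$ and $K$, so our bounds identify when the second normalization helps. We also treat convex objectives, partial participation, and noise with only a first moment.

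## 1 Introduction

Federated methods save communication by letting workers take several steps between synchronizations (McMahan et al., 2017). When curvature grows with the gradient norm (Zhang et al., 2020), the lengths of these steps must be controlled. A simple solution is to normalize every local step and the server step. This requires no momentum buffer or control variate, but it discards magnitudes and therefore has limited accuracy.

Anonymous (2027) analyzed this method and proved
$$\min_{t<T}\mathbb E\|\nabla f(x_t)\|\le\frac{2F_0}{\eta_{glob}T}+\lambda+4\Big(\frac{\sigma_{loc}}{\sqrt{mK}}+\delta\Big),\tag{1}$$
where $F_0$ is the initial gap and $\lambda$ can be reduced by shrinking the stepsizes. To our knowledge, this is the best available guarantee for the method, and no matching lower bound is known. We ask: *what accuracy can two-level normalization guarantee if it is run long enough?*

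The proof of (1) charges the entire averaged noise as an error. However, averaged noise is nearly symmetric, and symmetric noise slows a normalized step without reversing its expected effect. Only the remaining asymmetry and the normalization bias can push the objective upward. We quantify this in arbitrary dimension and construct problems that attain the resulting bound.

Our contributions are as follows.

- **A smaller floor under the same assumptions.** Theorem 3.1 contains (1) up to constants. At $\delta=0$, it improves the dependence on the number of workers from $m^{-1/2}$ to $m^{-3/4}$. Above the floor, the rate has linear speedup in $mK$.
- **A matching lower bound.** Theorem 3.2 shows that all three terms are necessary, for the same criterion as in (1).
- **The value of server normalization.** Theorem 4.5 gives the tight floor of local normalization alone. Anonymous (2027) compared the two methods only experimentally.
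- **Extensions.** We obtain a second tight floor for Lipschitz oracles, and improved guarantees under convexity, partial participation, and heavy tails.

## 2 Problem Setup and Algorithm

We minimize $f=\frac1m\sum_{i=1}^m f_i$ over $\mathbb R^d$, with $m\ge2$ workers.

### 2.1 Assumptions on the Objective

**Assumption 2.1 (Lower boundedness).** $f^*:=\inf f>-\infty$.

**Assumption 2.2 ($(L_0,L_1)$-smoothness).** Each $h\in\{f,f_1,\dots,f_m\}$ satisfies
$$\|\nabla h(x')-\nabla h(x)\|\le(L_0+L_1\|\nabla h(x)\|)\|x'-x\|\quad\text{whenever }\|x'-x\|\le1/L_1.$$

### 2.2 Assumptions on Noise and Heterogeneity

Worker $i$ queries a measurable oracle $G_i(x,\xi)$ with fresh independent samples. This is the standard oracle model (Arjevani et al., 2023). It includes gradients of sample losses, and the proof of (1) applies to it unchanged.

**Assumption 2.3 (Local noise).** $\mathbb E G_i(x,\xi)=\nabla f_i(x)$ and $\mathbb E\|G_i(x,\xi)-\nabla f_i(x)\|^2\le\sigma_{loc}^2$ for all $i,x$.

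**Assumption 2.4 (Heterogeneity).** $\|\nabla f_i(x)-\nabla f(x)\|\le\sigma_{glob}$ for all $i,x$.

### 2.3 Two-Level Normalized Algorithm

Write $\operatorname{sgn}(v)=v/\|v\|$, with $\operatorname{sgn}(0)=0$.

**Algorithm 1** (Anonymous, 2027). In round $t=0,1,\dots$:

1. Each worker sets $x^i_{t,0}=x_t$ and, for $k=0,\dots,K-1$, computes
$$g^i_{t,k}=G_i(x^i_{t,k},\xi^i_{t,k}),\qquad x^i_{t,k+1}=x^i_{t,k}-\eta_{loc}\operatorname{sgn}(g^i_{t,k}).$$
2. The server recovers $U_t=\sum_{i,k}\operatorname{sgn}(g^i_{t,k})$ from the displacements and sets
$$u_t=\operatorname{sgn}(U_t),\qquad x_{t+1}=x_t-\eta_{glob}u_t.$$

### 2.4 Normalization Bias

Let $\mathbb E_t$ denote expectation given the history before round $t$, and put $N=mK$. Define
$$\delta_t:=\mathbb E_t\Big[\min_{H\ge0}\frac1N\sum_{i,k}\big|\|g^i_{t,k}\|-H\big|\Big].$$

**Assumption 2.5 (Norm dispersion).** $\mathbb E\delta_t\le\delta$ in every round, where $\delta\in[0,\infty]$.

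Anonymous (2027) fixes $H$ to be the harmonic mean of the norms, which gives a stronger assumption. Our lower-bound instances satisfy that version too. Taking $\delta=\infty$ removes the assumption.

### 2.5 Notation

Set $F_t=f(x_t)-f^*$ and $\sigma=\max\{\sigma_{loc},\sigma_{glob}\}$. The mean gradient length in round $t$ is $H_t=\frac1N\sum_{i,k}\mathbb E_t\|g^i_{t,k}\|$. For $b\ge0$, write $\bar b=\min\{b,\sigma\}$. All our floors have the form
$$\Phi(b,s,r):=\bar b+\sqrt{s\big(\bar b+\min\{s,r\}\big)},$$
where $b$ measures bias, $s$ the size of the averaged noise, and $r$ its asymmetry. The letters $c,C$ denote positive universal constants.

## 3 Main Convergence Results

### 3.1 Non-Convex Case

**Theorem 3.1 (Non-convex).** *Let Assumptions 2.1–2.5 hold, and set*
$$(b,s,r)=\Big(\delta,\ \frac{\sigma_{loc}}{\sqrt{mK}},\ \frac{\sigma}{m\sqrt K}\Big).$$
*For $\lambda>0$, put $\theta=\min\{1,\lambda/s\}$ and choose*
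$$\eta_{loc}\le\frac{c\,\theta\lambda}{K(L_0+L_1\sigma_{glob}+L_1\lambda)},\qquad\eta_{glob}\le\frac{c\,\theta\lambda}{L_0+L_1\lambda}.\tag{2}$$
*Then Algorithm 1 satisfies*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|\le\frac{4F_0}{\theta\eta_{glob}T}+C\big(\lambda+\Phi(b,s,r)\big).$$

Appendix B contains the proof. Replacing $\lambda$ by $\max\{\lambda,s\}$ gives $\theta=1$ and recovers (1) up to constants, because $\Phi\le C(\delta+s)$. The new floor has smaller order when $\max\{\delta,r\}\ll s$, and also when $\delta\gg\sigma$.

For a target $\varepsilon\ge C\Phi$, take $\lambda=c\varepsilon$ and the largest admissible server stepsize. Then
$$T=O\Big(\Big(\frac{L_0F_0}{\varepsilon^2}+\frac{L_1F_0}{\varepsilon}\Big)\Big(1+\frac{\sigma_{loc}^2}{mK\varepsilon^2}\Big)\Big)\tag{3}$$
rounds suffice. Thus, below the level $\sigma_{loc}/\sqrt{mK}$, the method continues at the usual stochastic rate until it reaches $\Phi$. The next result shows that it can stop there.

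**Theorem 3.2 (Lower bound).** *Fix $m\ge6$, $K\ge1$, $\sigma,L_0>0$, $\delta\ge0$, and any $\eta_{loc},\eta_{glob}>0$. There is a problem on $\mathbb R^3$ satisfying Assumptions 2.1–2.5, with $L_1=0$ and $\sigma_{loc}=\sigma_{glob}=\sigma$, on which Algorithm 1 started at $x_0=0$ satisfies*
$$\inf_{t\ge0}\mathbb E\|\nabla f(x_t)\|\ge c\Big(\bar\delta+\frac{\sqrt{\bar\delta\sigma}}{(mK)^{1/4}}+\frac{\sigma}{m^{3/4}K^{1/2}}\Big).\tag{4}$$

The right-hand side has the same order as the floor in Theorem 3.1. The proof, in Appendix C, uses a smoothed sawtooth. Bias or asymmetry carries the iterate quickly up a gentle slope of size $a$. Noise then slows its descent along a steeper slope of size $\sqrt{as}$, where it spends a constant fraction of its time. This explains the geometric mean in $\Phi$.

### 3.2 Convex Case

**Theorem 3.3 (Convex).** *In the setting of Theorem 3.1, suppose that $f$ is convex with minimizer $x^*$. Let $R_T\ge\eta_{glob}$ be a deterministic bound on $\max_{t<T}\|x_t-x^*\|$. Then*
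$$\mathbb EF_T\le\Big(1-\frac{\theta\eta_{glob}}{4R_T}\Big)^TF_0+CR_T\big(\lambda+\Phi(b,s,r)\big).$$

The proof is also in Appendix B. The radius $R_T$ is the one used in the convex theorem of Anonymous (2027), whose floor is $4R_T(s+\delta)$.

## 4 Extensions

Each upper bound below changes only the triple $(b,s,r)$. Proofs are in Appendix D.

### 4.1 Lipschitz Oracles

The last term of (4) treats $m$ and $K$ differently because Assumption 2.3 lets the noise law change abruptly along a local trajectory. The following condition excludes this. It holds, for example, if every sample loss is $L_0$-smooth.

**Assumption 4.1 (Lipschitz in mean).** Whenever $\|x'-x\|\le1/L_1$,
$$\mathbb E\|G_i(x',\xi)-G_i(x,\xi)\|\le(L_0+L_1\|\nabla f_i(x)\|)\|x'-x\|.$$

**Theorem 4.2 (Lipschitz oracles).** *If Assumption 4.1 also holds, then Theorems 3.1 and 3.3 hold with $r=\sigma/(mK)$. Within this class, Theorem 3.2 holds with its last term replaced by $\sigma/(mK)^{3/4}$.*

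Consequently, for $\delta\le c\varepsilon$ and $\varepsilon\le c\sigma$, the number of gradients per round that is necessary and sufficient for accuracy $\varepsilon$ in this class is
$$mK\asymp\frac{\delta^2\sigma^2}{\varepsilon^4}+\Big(\frac\sigma\varepsilon\Big)^{4/3}.$$
Bound (1) requires order $\sigma^2/\varepsilon^2$, however small $\delta$ is.

### 4.2 Mini-Batching and Partial Participation

**Theorem 4.3 (Mini-batching and partial participation).** *Let each local gradient average $B$ samples, and let $n\ge2$ workers be drawn uniformly in each round. Sampling is either with replacement, with independent runs for repeated workers, or without replacement with $n$ dividing $m$. Define $\delta$ using the $nK$ mini-batch gradients, and take $\sigma=\max\{\sigma_{loc}/\sqrt B,\sigma_{glob}\}$. Then Theorems 3.1 and 3.3 hold with*
$$b=\delta,\qquad s=\frac{\sigma_{loc}}{\sqrt{nKB}}+\frac{\sigma_{glob}}{\sqrt n},\qquad r=\frac s{\sqrt n}.$$

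The floor is $O(\delta+\sqrt{\delta s}+sn^{-1/4})$, compared with $4(\delta+s)$ in Anonymous (2027). In particular, the standalone worker-sampling term improves to $\sigma_{glob}/n^{3/4}$.

### 4.3 Heavy-Tailed Local Noise

We return to full participation and single samples. Dispersion causes bias only when gradient lengths correlate with gradient directions. To measure this correlation, let $h_i(x)=\mathbb E\operatorname{sgn}(G_i(x,\xi))$ and define
$$\beta_t:=\mathbb E_t\Big\|\frac1N\sum_{i,k}\big(H_th_i(x^i_{t,k})-\nabla f_i(x^i_{t,k})\big)\Big\|,\qquad\beta:=\sup_t\mathbb E\beta_t.$$

**Theorem 4.4 (First moments suffice).** *Replace the variance bound in Assumption 2.3 by $\mathbb E\|G_i(x,\xi)-\nabla f_i(x)\|\le\sigma_{loc}$. Then $\beta\le3\delta$, and Theorems 3.1 and 3.3 hold with*
$$(b,s,r)=\Big(\beta,\ \frac\sigma{\sqrt{mK}},\ \frac\sigma{m\sqrt K}\Big).$$

The earlier bound requires a moment of order $p>1$ and contains $\sigma_{loc}/(mK)^{(p-1)/p}$. Here no exponent depends on the tails. Moreover, multiplying the gradients by independent positive factors of mean one leaves $\beta$ unchanged, although it can greatly increase $\delta$.

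### 4.4 The Effect of Server Normalization

**Theorem 4.5 (Local normalization alone).** *Replace $u_t$ in Algorithm 1 by $U_t/N$. Then Theorems 3.1 and 3.3 hold with $(b,s,r)=(\delta,\sigma,0)$, and Theorem 3.2 holds with right-hand side $c\sqrt{\bar\delta\sigma}$.*

Without server normalization, the worst-case floor is therefore $\Theta(\sqrt{\bar\delta\sigma})$, and additional workers do not reduce it. Comparing with (4), server normalization lowers the order of the floor precisely when
$$\frac{\sigma}{m^{3/2}K}\ll\delta\ll\sigma.$$
It raises the floor when $\delta\ll\sigma/(m^{3/2}K)$.

## 5 Comparison with Prior Works

**Two-level normalization.** The algorithm and the dispersion parameter are due to Anonymous (2027). We also use that paper's drift estimate and its idea of comparing gradients at a common scale. We add a sharper treatment of the averaged noise and the lower bounds.

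**Normalized stochastic methods.** Hübler et al. (2025) and Liang & Luo (2026) obtain optimal complexities for mini-batch normalized SGD, using batches that reduce the noise below the target accuracy. Theorem 3.1 also covers targets below that noise level. For $mK\le\sigma_{loc}^2/\varepsilon^2$, the total gradient count in (3) has the order that Liang & Luo prove optimal for general bounded-variance oracles. We do not claim their lower bound for the subclass with small dispersion. Oracles that usually point uphill appear in the lower bound of Hübler et al. Our construction alternates such oracles with a slowly descending phase.

**Sign methods.** In one dimension with $K=1$, Algorithm 1 is signSGD with majority vote. Bernstein et al. (2019) obtain progress at low signal-to-noise ratios under symmetric unimodal noise. Chen et al. (2020) relate the error of majority vote to the gap between mean and median. Safaryan & Richtárik (2021) use the Berry–Esseen theorem to control the sign of a mini-batch gradient. Lemma A.1 follows this line of thought for Euclidean normalization. Approximating an expected norm through scalar projections also has precedent (Kuchibhotla, 2023). Our estimate needs no condition on the dimension or the covariance spectrum.

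**Methods with memory.** Momentum removes the floor of normalized SGD (Cutkosky & Mehta, 2020; Liu & Zhou, 2025). Federated methods that combine clipping with control variates also converge without a floor (Crawshaw et al., 2023; Pan et al., 2026). These methods use gradient magnitudes and stored state. Our results quantify the accuracy that Algorithm 1 loses by using neither.

## 6 Conclusion

We determined the worst-case error floor of two-level normalization in terms of $\sigma,\delta,m,K$, for both general and Lipschitz oracles. We also identified the range of $\delta$ in which the server should normalize.

The lower bounds concern constant stepsizes and equal bounds on noise and heterogeneity. Their instances, including the initial gap, depend on the stepsizes. We have not proved tightness for very different values of $\sigma_{loc}$ and $\sigma_{glob}$, for convex objectives, or for partial participation.

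# Appendix

## A Auxiliary Lemmas

Throughout, $\gamma$ is a standard normal variable. We use two published inequalities.

- **Mean central limit theorem** (Goldstein, 2010). For independent centered real variables $Y_i$ with total variance $\tau^2>0$, and any 1-Lipschitz function $\psi$,
$$\Big|\mathbb E\psi\Big(\sum_iY_i\Big)-\mathbb E\psi(\tau\gamma)\Big|\le\tau^{-2}\sum_i\mathbb E|Y_i|^3.$$
- **Burkholder's inequality** (Burkholder, 1988). For martingale differences $\zeta_k$ in a Hilbert space,
$$\mathbb E\Big\|\sum_k\zeta_k\Big\|^6\le5^6\,\mathbb E\Big(\sum_k\|\zeta_k\|^2\Big)^3.$$

**Lemma A.1 (Gain from a shift).** *Let $Z=\sum_iX_i$ be a finite sum of independent centered random vectors. Suppose that $\sum_i\mathbb E\|X_i\|^2\le s^2$ and that $\mathbb E\|X_i\|^6\le r^4\mathbb E\|X_i\|^2$ for each $i$. Then, for all $g\in\mathbb R^d$ and $\kappa\in[0,1]$,*
$$\mathbb E\|g+Z\|-\mathbb E\|Z\|\ge\kappa\|g\|-\kappa^2s-\min\{s,12r\}.$$

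*Proof.* By Jensen's inequality, the left side is at least $\|g\|-s$. It remains to prove the bound with $12r$, and we may assume that $v:=\mathbb E\|Z\|^2>0$.

First consider a scalar Gaussian. Let $h(y)=\mathbb P(|\gamma|\le y)$. For $a\ge0$,
$$\mathbb E|a+\gamma|-\mathbb E|\gamma|=\int_0^ah.$$
The inverse $h^{-1}$ is convex and vanishes at zero. Hence $\int_0^\kappa h^{-1}\le\kappa^2\int_0^1h^{-1}=c_*\kappa^2$, where $c_*=\mathbb E|\gamma|=\sqrt{2/\pi}$. Young's inequality $\kappa a\le\int_0^ah+\int_0^\kappa h^{-1}$, followed by rescaling, gives
$$\mathbb E|a+\tau\gamma|-\mathbb E|\tau\gamma|\ge\kappa|a|-c_*\kappa^2\tau\qquad(a\in\mathbb R,\ \tau>0).\tag{5}$$

Now let $w\sim\mathcal N(0,I_d)$, so that $\mathbb E_w|\langle z,w\rangle|=c_*\|z\|$ for every $z$. For fixed $w$, set
$$\tau_w^2=\sum_i\mathbb E\langle X_i,w\rangle^2,\qquad\rho_w=\tau_w^{-2}\sum_i\mathbb E|\langle X_i,w\rangle|^3.$$
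We have $\tau_w>0$ for almost every $w$, and $\mathbb E_w\tau_w\le s$. Apply the mean central limit theorem to $|\langle g,w\rangle+\cdot\,|$ and to $|\cdot|$, use (5), and average over $w$. This yields
$$\mathbb E\|g+Z\|-\mathbb E\|Z\|\ge\kappa\|g\|-\kappa^2s-\frac2{c_*}\mathbb E_w\rho_w.$$

Let $M_w=\sum_i\mathbb E\langle X_i,w\rangle^6$. Jensen's inequality with weights $\langle X_i,w\rangle^2/\tau_w^2$ gives $\rho_w\le M_w^{1/4}\tau_w^{-1/2}$. Also,
$$\mathbb E_wM_w=15\sum_i\mathbb E\|X_i\|^6\le15r^4v.$$
Diagonalizing the covariance of $Z$ writes $\tau_w^2/v$ as a convex combination of squared standard normal variables. Convexity of $y^{-1/3}$ therefore gives
$$\mathbb E_w\tau_w^{-2/3}\le v^{-1/3}\mathbb E|\gamma|^{-2/3}\le3v^{-1/3}.$$
By Hölder's inequality,
$$\frac2{c_*}\mathbb E_w\rho_w\le\frac2{c_*}(15r^4v)^{1/4}(3v^{-1/3})^{3/4}\le12r.\qquad\square$$

**Lemma A.2 (One worker's noise).** *If $X=\sum_k\zeta_k$ is a sum of martingale differences with $\sum_k\|\zeta_k\|^2\le q^2$ almost surely, then $\mathbb E\|X\|^6\le(12q)^4\mathbb E\|X\|^2$.*

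*Proof.* Burkholder's inequality gives $\mathbb E\|X\|^6\le5^6q^4\sum_k\mathbb E\|\zeta_k\|^2$. The sum equals $\mathbb E\|X\|^2$, and $5^6\le12^4$. $\square$

**Lemma A.3 (A scale fixed before the round).**
$$\frac1N\sum_{i,k}\mathbb E_t\big|\|g^i_{t,k}\|-H_t\big|\le3\delta_t.$$

*Proof.* Condition on the history. Let $Y_i$ be the gradient norm at an independently and uniformly chosen step of worker $i$. The $Y_i$ are independent. Let $(Y_i')$ be an independent copy of $(Y_i)$, and put $d_{ij}=\mathbb E|Y_i-Y_j'|$. By Jensen's inequality, the left side is at most $m^{-2}\sum_{i,j}d_{ij}$.

Let $\widehat H$ attain the minimum in the definition of $\delta_t$. For $i\ne j$,
$$d_{ij}=\mathbb E|Y_i-Y_j|\le\mathbb E|Y_i-\widehat H|+\mathbb E|Y_j-\widehat H|.$$
Thus the off-diagonal entries average at most $2\delta_t$. The triangle inequality gives $d_{ii}\le2d_{ij}$ for every $j\ne i$, so the diagonal entries average at most $4\delta_t$. The overall average is at most $(2+2/m)\delta_t\le3\delta_t$. $\square$

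## B Proofs of Theorems 3.1 and 3.3

Write $\nabla_t=\nabla f(x_t)$, and set
$$D_t=K\eta_{loc}(L_0+L_1\sigma_{glob}+L_1\|\nabla_t\|),\qquad\nu_t=2\sigma+D_t.$$
By (2), both $K\eta_{loc}$ and $\eta_{glob}$ are at most $1/L_1$. Since $\|x^i_{t,k}-x_t\|\le K\eta_{loc}$,
$$\|\nabla f_i(x^i_{t,k})-\nabla f_i(x_t)\|\le D_t,\qquad\mathbb E_t\|g^i_{t,k}-\nabla_t\|\le\nu_t.\tag{6}$$
We first prove that, for a universal $C_0$ and every $\kappa\in[0,1/2]$,
$$\mathbb E_t\langle\nabla_t,u_t\rangle\ge\kappa\|\nabla_t\|-C_0\big(\kappa^2s+\min\{s,r\}+\min\{\delta_t,\sigma\}+D_t\big).\tag{7}$$

**Step 1: Large gradient or large dispersion.** Any nonnegative multiple $V$ of $U_t$ satisfies $\langle V,u_t\rangle=\|V\|$. Hence
$$\langle\nabla_t,u_t\rangle\ge\|V\|-\|V-\nabla_t\|\ge\|\nabla_t\|-2\|V-\nabla_t\|.\tag{8}$$
Take $V=\|\nabla_t\|U_t/N$. For every vector $z$, we have $\big\|\|\nabla_t\|\operatorname{sgn}(z)-\nabla_t\big\|\le2\|z-\nabla_t\|$. Thus (6) and (8) imply
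$$\mathbb E_t\langle\nabla_t,u_t\rangle\ge\|\nabla_t\|-4\nu_t.\tag{9}$$
This proves (7) if $\|\nabla_t\|\ge8\nu_t$ or $\delta_t>\sigma$. In the remaining case, $\delta_t\le\sigma$ and $H_t\le\|\nabla_t\|+\nu_t\le9\nu_t$.

**Step 2: Decomposition of the aggregate.** Let $P$ be the projection onto the centered ball of radius $H_t$. Write $\mathbb E_{t,k}^i$ for expectation given the history before round $t$ and worker $i$'s first $k$ steps. Define
$$\zeta^i_k=P(g^i_{t,k})-\mathbb E^i_{t,k}P(g^i_{t,k}),\qquad X_i=\frac1N\sum_k\zeta^i_k,\qquad Z=\sum_iX_i.$$
Given the history, the $X_i$ are independent and centered. Since $P$ is 1-Lipschitz, $\mathbb E_t\|\zeta^i_k\|^2\le\sigma_{loc}^2$, and so $\sum_i\mathbb E_t\|X_i\|^2\le s^2$. Since $\|\zeta^i_k\|\le2H_t$, Lemma A.2 verifies the moment condition of Lemma A.1 with parameter
$$\frac{24H_t}{m\sqrt K}\le C(r+D_t).$$

Now take $V=H_tU_t/N$ and write $V=\nabla_t+Z+E$. The remainder $E$ is the average over $(i,k)$ of
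$$\big[H_t\operatorname{sgn}(g^i_{t,k})-P(g^i_{t,k})\big]+\mathbb E^i_{t,k}\big[P(g^i_{t,k})-g^i_{t,k}\big]+\big[\nabla f_i(x^i_{t,k})-\nabla f_i(x_t)\big].$$
The three brackets have norms at most $(H_t-\|g^i_{t,k}\|)_+$, $(\|g^i_{t,k}\|-H_t)_+$, and $D_t$, respectively. Lemma A.3 gives
$$\mathbb E_t\|E\|\le3\delta_t+D_t.\tag{10}$$
The first inequality in (8) yields
$$\langle\nabla_t,u_t\rangle\ge\|\nabla_t+Z\|-\|Z\|-2\|E\|.$$
Taking expectations and applying Lemma A.1 and (10) proves (7).

**Step 3: Descent.** By (2), both $D_t$ and $\eta_{glob}(L_0+L_1\|\nabla_t\|)$ are at most $c\theta(\lambda+\|\nabla_t\|)$. Fix $c=1/(4C_0+2)$ and put $A=\bar b+\min\{s,r\}$. Assumption 2.2 gives
$$F_{t+1}\le F_t-\eta_{glob}\langle\nabla_t,u_t\rangle+\tfrac12\eta_{glob}^2(L_0+L_1\|\nabla_t\|).$$
Using (7) and $\mathbb E\min\{\delta_t,\sigma\}\le\bar b$, we obtain
$$\frac{\mathbb EF_t-\mathbb EF_{t+1}}{\eta_{glob}}\ge\kappa\mathbb E\|\nabla_t\|-C_0(\kappa^2s+A)-\frac\theta4\big(\lambda+\mathbb E\|\nabla_t\|\big).$$
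Choose $\kappa=\frac12\max\{\theta,\min\{1,\sqrt{A/s}\}\}$, with $\theta=1$ and $\kappa=1/2$ if $s=0$. Then
$$\frac\theta4\le\frac\kappa2,\qquad\kappa s\le\lambda+\sqrt{As},\qquad\frac A\kappa\le2(A+\sqrt{As})\le4\Phi.$$
Therefore
$$\mathbb EF_{t+1}\le\mathbb EF_t-\frac{\kappa\eta_{glob}}2\big(\mathbb E\|\nabla_t\|-C(\lambda+\Phi)\big).\tag{11}$$
Summing (11) and using $\kappa\ge\theta/2$ proves Theorem 3.1.

Under convexity, $\|\nabla_t\|\ge F_t/R_T$. Substituting this into (11) gives a recursion with contraction factor $1-\kappa\eta_{glob}/(2R_T)$ and fixed point $CR_T(\lambda+\Phi)$. Unrolling it proves Theorem 3.3. $\square$

## C Proof of Theorem 3.2

### C.1 A sawtooth construction

A *profile* assigns to each worker and each $y\in[0,1]$ a rule for generating a stochastic gradient. We require that:

- its conditional mean is $\varphi_i(y)e_1+p_i$, where $\varphi_i$ is Lipschitz and $\sum_ip_i=0$;
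- the law of its direction is Lipschitz in $y$ in total variation.

A rule may also depend on the worker's displacement within the round. We use one such rule, and show in Section C.3 that it can be implemented as a function of the query point.

Put $\varphi=\frac1m\sum_i\varphi_i$. Let $v(y)=-\mathbb E\langle u_t,e_1\rangle$ be the expected rightward speed in a round with $y$ frozen. A Lipschitz map $y:\mathbb R\to[0,1]$ turns a profile into a problem: set
$$f_i(x)=\int_0^{\langle x,e_1\rangle}\varphi_i(y(z))\,dz+\langle p_i,x\rangle,$$
and use the rule with parameter $y(\langle x,e_1\rangle)$ at the point $x$.

**Lemma C.1.** *Suppose that $\varphi(0)=a_+>0$, $\varphi(1)=-a_-<0$, $\inf_yv(y)>0$, and*
$$a_-v(1)\le Q\,a_+v(0).$$
*Suppose also that, with positive probability, two rounds at $y=1$ have zero total displacement along $e_1$. For any stepsizes and all sufficiently large $\Lambda$, there is a $(1/\Lambda)$-Lipschitz map $y$ such that $f$ is bounded below and, from $x_0=0$,*
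$$\inf_t\mathbb E\|\nabla f(x_t)\|\ge\frac{a_-}{2(1+Q)}.$$

*Proof.* In this proof, $O(\cdot)$ may depend on the profile and the stepsizes.

*The landscape.* Form a periodic pattern with four pieces: an ascent of length $\Lambda^2$ on which $y=0$, a linear ramp of length $\Lambda$, a descent on which $y=1$, and a second linear ramp of length $\Lambda$. Choose the descent length so that $\varphi\circ y$ has mean zero. For large $\Lambda$, this length exceeds $\Lambda$.

For an $X>0$ to be chosen later, translate the pattern so that $[X-\Lambda,X]$ lies in a descent. Then redefine $y=1$ on $(-\infty,X]$, and count this half-line as a descent. Along $e_1$, the objective decreases up to $X$ and is periodic afterwards, so it is bounded below.

*Time spent on descents.* The coordinate $z_t=\langle x_t,e_1\rangle$ is a time-homogeneous Markov chain. Within a round, $y$ changes by $O(1/\Lambda)$. Coupling the round with one in which $y$ is frozen gives
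$$\mathbb E_t[z_{t+1}-z_t]=\eta_{glob}v(y(z_t))+O(1/\Lambda).$$
Let $\psi=O(1)$ be an $O(1/\Lambda)$-Lipschitz function with a bounded antiderivative. Expand this antiderivative along the chain and telescope. For $T'$ large enough in terms of $\Lambda$ and that bound, every window of $T'$ consecutive rounds satisfies
$$\frac1{T'}\sum_t\mathbb E\big[\psi(z_t)v(y(z_t))\big]=O(1/\Lambda).\tag{12}$$

Let $\pi_+,\pi_-,\pi_0$ be the expected fractions of the window spent on ascents, descents, and ramps. We apply (12) to two mean-zero functions of the periodic pattern. Each is multiplied by a cutoff that rises linearly from 0 to 1 on $[X-\Lambda,X]$. The resulting antiderivatives are bounded independently of $X$, so $T'$ does not depend on $X$.

First, let $\chi\in[0,1]$ be periodic and $(1/\Lambda)$-Lipschitz, equal to 1 on ramps and to 0 at distance at least $\Lambda$ from them. Its mean is $O(1/\Lambda)$. Applying (12) to $\chi$ minus its mean, and using $\inf v>0$, gives $\pi_0=O(1/\Lambda)$.

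Second, apply (12) to the periodic slope $\varphi\circ y$. This gives
$$a_+v(0)\pi_+\le a_-v(1)\pi_-+O(1/\Lambda).$$
Hence $\pi_-\ge1/(1+Q)-O(1/\Lambda)$. Every window average of $\mathbb E\|\nabla f(x_t)\|$ is therefore at least $a_-/(1+Q)-O(1/\Lambda)$.

*From averages to every round.* While the chain stays far to the left of $X$, it is a random walk whose two-step increment vanishes with positive probability. The number of nonzero increments among $j$ such pairs is binomial. Binomial laws with $j$ and $j+1$ trials and a fixed success probability below one have total variation distance tending to zero.

We can therefore choose an even $t_0$, and then $X>(t_0+2)\eta_{glob}+K\eta_{loc}$, so that the laws of $z_{t_0}$ and $z_{t_0+2}$ are within $1/(\Lambda T')$ in total variation. By the Markov property, the same holds for $z_t$ and $z_{t+2}$ whenever $t\ge t_0$. In addition, one round changes the gradient norm by $O(1/\Lambda)$.

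Thus, for $t\ge t_0$, the value $\mathbb E\|\nabla f(x_t)\|$ is within $O(1/\Lambda)$ of the average over the window starting at $t$. For $t<t_0$, it equals $a_-$. Taking $\Lambda$ large completes the proof. $\square$

The functions $f_i$ are $O(1/\Lambda)$-smooth, so Assumption 2.2 holds for large $\Lambda$. It remains to construct profiles with a universal $Q$. Throughout, $s=\sigma/\sqrt N$.

### C.2 The terms involving dispersion

Assume $\delta>0$, and put $b=\bar\delta/8$ and $a_-=b+\sqrt{bs}$. Every worker returns $(b+H(y)\epsilon)e_1$, where $\epsilon\in\{-1,1\}$ has mean $\mu(y)$. Both $H$ and $\mu$ are affine, with
$$H(0)=2b,\qquad\mu(0)=-\tfrac14,\qquad H(1)=\sigma,\qquad\mu(1)=-\frac{a_-+b}{\sigma}\in(-1,0).$$
Then $a_+=b/2$ and $\varphi(1)=-a_-$. The workers are identical, and the variance is at most $\sigma^2$. All gradient norms in a round lie in an interval of length $2b+O(1/\Lambda)\le\delta$. Their harmonic mean lies in the same interval, so both versions of Assumption 2.5 hold.

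Since $H>b$, each direction is $\epsilon e_1$. Let $S$ be the sum of the $N$ signs. As $\mu<0$, the differences $\mathbb P(S=-j)-\mathbb P(S=j)$ are nonnegative for $j>0$. Therefore
$$v=\sum_{j>0}\big(\mathbb P(S=-j)-\mathbb P(S=j)\big)\ge-\frac{\mathbb ES}N=|\mu|.$$
Each sign has relative entropy at most $\mu^2$ with respect to a fair sign. Pinsker's inequality gives $v\le\sqrt{2N}|\mu|$, and hence $v(1)\le\min\{1,3a_-/s\}$. Considering $b\ge s$ and $b<s$ separately, we obtain
$$a_-v(1)\le12b\le96\,a_+v(0).$$
Both server directions $\pm e_1$ have positive probability at $y=1$. Lemma C.1 now gives the lower bound $c(\bar\delta+\sqrt{\bar\delta s})$.

### C.3 The term that remains at zero dispersion

Every stochastic gradient will now be a unit direction multiplied by $H=\sigma/2$. The dispersion is then zero, and Assumptions 2.3 and 2.4 hold. Write $\omega(z)=\langle\operatorname{sgn}(z),e_1\rangle$. This function is odd and nondecreasing in the first coordinate of $z$.

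Reserve four or five workers so that the remaining number $m'$ is even. Then $m'\ge\max\{2,m/4\}$. The rules of the reserved workers do not depend on $y$. We arrange that the sum $W=(W_1,W_2,W_3)$ of their directions in a round satisfies
$$\mathbb EW=0,\qquad\mathbb E|W_1|\le4\ell,\qquad\mathbb E\,\omega(W+\ell e_1)\le-c_0,\tag{13}$$
where $c_0\in(0,1)$ is universal. We give two constructions, with $\ell=1/4$ and $\ell\asymp\sqrt K$ respectively.

In both, the reserved workers not described below have fixed directions that cancel the group's mean. This is possible because a vector of norm at most one is a sum of $j$ unit vectors for every $j\ge2$. Let $J$ denote a $\operatorname{Bin}(K,1/(4K))$ variable.

**Construction I.** Worker 1 outputs $e_1$ with probability $1/(4K)$ and $-e_1$ otherwise. Then $W=(2J-\frac12)e_1$. Since $\mathbb P(J=0)\ge3/4$, property (13) holds with $\ell=1/4$ and $c_0=1/2$.

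**Construction II.** Let $\ell=\lceil\alpha\sqrt K\rceil$, where $\alpha\in(0,1/2)$ is a universal constant chosen below. Worker 1 outputs $\pm e_1$ with equal probabilities until its sum of directions reaches $-2\ell e_1$. For the rest of the round, it outputs $\pm e_2$ with equal probabilities.

Worker 2 outputs $\sqrt{1-\vartheta^2}\,e_1\pm\vartheta e_3$, choosing the plus sign with probability $1/(4K)$. Together with the fixed workers, it contributes $\vartheta(2J-\frac12)e_3$.

Worker 1's sum is a martingale, so $\mathbb EW=0$. Since $W_1\ge-2\ell$, we have $\mathbb E|W_1|\le4\ell$. By the reflection principle and the central limit theorem, the probability of never reaching $-2\ell$ tends to $\mathbb P(|\gamma|<2\alpha)\le2\alpha$ as $K\to\infty$. If the level is reached, then
$$\omega(W+\ell e_1)=-\frac{\ell}{\sqrt{\ell^2+W_2^2+W_3^2}},$$
and, given the hitting time, $W_2$ is a simple random walk of at most $K$ steps. For $\vartheta\le1/K$ we have $|W_3|\le2$. Uniformly over such $\vartheta$, it follows that
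$$\limsup_{K\to\infty}\mathbb E\,\omega(W+\ell e_1)\le2\alpha-(1-2\alpha)\,\alpha\,\mathbb E(\alpha^2+\gamma^2)^{-1/2}.$$
The last expectation diverges as $\alpha\to0$. Fix $\alpha$ so that the right side is at most $-2\alpha$. Then (13) holds with $c_0=\alpha$ for all $K\ge K_0$, where $K_0$ is universal.

*Worker 1's rule is a function of its query point.* The first two coordinates of each server direction lie in the integer span $\mathcal M$ of the numbers
$$(n+\vartheta^2j^2)^{-1/2},\qquad n\in\mathbb Z_{\ge0},\quad j\in2\mathbb Z-\tfrac12.$$
This uses that the unreserved workers, defined below, output only $\pm e_1$. Each integer combination of these numbers is analytic in $\vartheta>0$ and tends to zero at infinity. It therefore takes any given nonzero value only countably often.

Choose $\vartheta\in(0,1/K)$ outside the resulting countable set, so that $\eta_{glob}\mathcal M\cap\eta_{loc}\mathbb Z=\{0\}$. Since $x_0=0$, the first two coordinates of worker 1's query have a unique representation $\eta_{glob}a-\eta_{loc}z$ with $a\in\mathcal M^2$ and $z\in\mathbb Z^2$. Here $z$ is its current sum of directions, which determines its rule. At points without such a representation, let it output $\pm e_1$ with equal probabilities. This defines a measurable oracle with mean zero.

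**The remaining workers.** They output $\pm e_1$ with means $\mu_i(y)e_1$. Let $Y$ be the sum of their signs in a round, so that
$$U_t=W+Ye_1,\qquad\varphi=\frac{H\,\mathbb EY}N.$$
Put $\varrho=\ell H/N$, which is at most $s$. We define the profile in three stages.

1. At $y=0$, half the means are $1$ and half are $-1$, except that one of the latter is raised by $c_0\ell/(4K)$. Then $Y\ge0$, $\mathbb EY=c_0\ell/4$, and $a_+=c_0\varrho/4$. By (13) and Markov's inequality,
$$v(0)\ge c_0-2\mathbb P(Y>\ell)\ge c_0/2.$$
2. On $[0,1/2]$, all means decrease linearly to $-1$. Monotonicity of $\omega$ preserves $v\ge c_0/2$. The slope reaches $-a_{\max}$, where $a_{\max}=Hm'/m\ge H/4$.
3. On $[1/2,1]$, the common mean increases linearly until the slope equals $-a_-$, where
$$a_-=\min\{(1-\epsilon')a_{\max},\ C_1\sqrt{\varrho s}\}.$$
By continuity, we can choose $\epsilon'\in(0,1/2]$ so that $v>0$ for slope magnitudes in $[(1-\epsilon')a_{\max},a_{\max}]$. The universal constant $C_1\ge1$ is chosen next.

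*The speed is positive in stage 3.* With $y$ frozen, write $HU_t/N=\varphi e_1+Z$. Lemma A.1 applies to $Z$ with parameters $s$ and $C\varrho$. In Construction I, use the individual steps as independent summands. In Construction II, use the workers and Lemma A.2. By (8), with $\kappa=\sqrt{\varrho/s}$,
$$|\varphi|\,v\ge\sqrt{\varrho/s}\,|\varphi|-C\varrho.$$
This is positive for $|\varphi|\ge C_1\sqrt{\varrho s}$ once $C_1>C$. Thus $v>0$ throughout, and continuity gives $\inf v>0$. Note also that $a_-\ge\sqrt{\varrho s}/16\ge\varrho/16$.

*The speed is small at $y=1$.* We claim that $v(1)\le Ca_-/s$. If the common mean has magnitude at least $1/2$, then $a_-\ge s/16$ and the claim is immediate.

Otherwise, $Y$ is a sum of independent signs with variance at least $3N/16$. Given $W$, the function $z\mapsto\omega(W+ze_1)$ is monotone, bounded by one in absolute value, and odd about $-W_1$. By the Berry–Esseen theorem, replacing $Y$ by a Gaussian with the same mean and variance changes its expectation by at most $C/\sqrt N$. Moving the Gaussian's mean to $-W_1$ changes it by at most $C|\mathbb EY+W_1|/\sqrt N$, and makes it zero. Hence
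$$v(1)\le\frac{C(1+\ell+a_-N/H)}{\sqrt N}\le\frac{C(\varrho+a_-)}s\le\frac{Ca_-}s.$$
Consequently, $a_-v(1)\le C\varrho\le Qa_+v(0)$ for a universal $Q$.

*Two rounds can cancel.* At $y=1$, every sign pattern of the remaining workers has positive probability. In Construction I, the outcomes $J=0$ and $Y=\pm m'K$ give opposite server steps. In Construction II, suppose that $J=0$ and worker 1 always outputs $e_1$. Then $Y=0$ and $Y=-2K$ give opposite first coordinates.

Lemma C.1 therefore yields the lower bound $c\sqrt{\varrho s}$. This is at least
$$\frac{c\sigma}{(mK)^{3/4}}\quad\text{for Construction I},\qquad\frac{c\sigma}{m^{3/4}K^{1/2}}\quad\text{for Construction II}.$$
For $K<K_0$, the two expressions have the same order, so Construction I suffices. Taking the larger of this bound and the one from Section C.2 proves Theorem 3.2. $\square$

## D Extension Proofs

For each upper bound, it suffices to establish (7) with the stated parameters, because Step 3 of Appendix B is unchanged. In Sections D.1–D.3, Step 1 also applies unchanged, so we may assume $H_t\le9\nu_t$.

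### D.1 Proof of Theorem 4.2

Let $\tilde g^i_k=G_i(x_t,\xi^i_{t,k})$. These $N$ vectors are conditionally independent. Since $\xi^i_{t,k}$ is independent of $x^i_{t,k}$, Assumption 4.1 gives $\mathbb E_t\|\tilde g^i_k-g^i_{t,k}\|\le D_t$. In Step 2, use
$$Z=\frac1N\sum_{i,k}\big(P(\tilde g^i_k)-\mathbb E_tP(\tilde g^i_k)\big).$$
Its variance is at most $s^2$, and each summand has norm at most $2H_t/N\le C(\sigma/N+D_t)$. Moreover,
$$\mathbb E_t\|H_t\operatorname{sgn}(g^i_{t,k})-P(\tilde g^i_k)\|\le\mathbb E_t(H_t-\|g^i_{t,k}\|)_++D_t,$$
$$\|\mathbb E_tP(\tilde g^i_k)-\nabla f_i(x_t)\|\le\mathbb E_t(\|g^i_{t,k}\|-H_t)_++D_t.$$
Thus $\mathbb E_t\|E\|\le3\delta_t+2D_t$, and Lemma A.1 gives (7) with $r=\sigma/N$.

For the lower bound, use Section C.2 and Construction I. Generate each sign by comparing a uniform sample with its probability of being $+1$. The resulting oracles are $O(1/\Lambda)$-Lipschitz in mean, so they satisfy Assumption 4.1 for large $\Lambda$. $\square$

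### D.2 Proof of Theorem 4.3

When $n$ divides $m$, a uniform $n$-subset can be generated by partitioning the workers uniformly into $n$ equal groups and choosing one worker independently from each group. In this case, include the partition in the conditioning $\mathbb E_t$.

Under either sampling scheme, the selected indices $i_1,\dots,i_n$ are then conditionally independent, and $\frac1n\sum_j\mathbb E_t\nabla f_{i_j}(x_t)=\nabla_t$. Lemma A.3 applies to the $n$ independent runs, with $N=nK$. In Step 2, define $\zeta_k^j$ conditionally on $i_j$ as well, and use
$$X_j=\frac1n\big(\nabla f_{i_j}(x_t)-\mathbb E_t\nabla f_{i_j}(x_t)\big)+\frac1{nK}\sum_k\zeta^j_k.$$
The remainder still satisfies (10), and
$$\sum_j\mathbb E_t\|X_j\|^2\le\frac{\sigma_{glob}^2}n+\frac{\sigma_{loc}^2}{nKB}\le s^2.$$
Each $X_j$ is a martingale sum whose squared increments total at most
$$\frac{4\sigma_{glob}^2+4H_t^2/K}{n^2}\le C\Big(\frac s{\sqrt n}+D_t\Big)^2.$$
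Lemmas A.1 and A.2 give (7) with $r=s/\sqrt n$. $\square$

### D.3 Proof of Theorem 4.4

We have
$$H_th_i(x^i_{t,k})-\nabla f_i(x^i_{t,k})=\mathbb E^i_{t,k}\big[(H_t-\|g^i_{t,k}\|)\operatorname{sgn}(g^i_{t,k})\big].$$
Lemma A.3 therefore gives $\beta_t\le3\delta_t$. That lemma and Step 1 use only first moments, and (9) also covers the case $\beta_t>\sigma$.

In Step 2, take $\zeta^i_k=H_t\big(\operatorname{sgn}(g^i_{t,k})-h_i(x^i_{t,k})\big)$. Then $\|\zeta^i_k\|\le2H_t$, and
$$\big(\mathbb E_t\|Z\|^2\big)^{1/2}\le\frac{H_t}{\sqrt N}\le C(s+D_t),\qquad\mathbb E_t\|E\|\le\beta_t+D_t.$$
Lemmas A.1 and A.2 give (7) with $\beta_t$ in place of $\delta_t$. $\square$

### D.4 Proof of Theorem 4.5

Here $\|u_t\|\le1$, so the descent inequality remains valid. Averaging $\langle\nabla_t,\operatorname{sgn}(z)\rangle\ge\|\nabla_t\|-2\|z-\nabla_t\|$ over the gradients in the round gives (9). We may therefore assume $H_t\le9\nu_t$ and $\delta_t\le\sigma$.

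Put $h=\mathbb E_tu_t$ and $e=3\delta_t+D_t$. By (10), $\|H_th-\nabla_t\|\le e$. Hence
$$\langle\nabla_t,h\rangle\ge H_t\|h\|^2-e\ge\kappa H_t\|h\|-\frac{\kappa^2H_t}4-e\ge\kappa\|\nabla_t\|-\frac{\kappa^2H_t}4-2e.$$
This is (7) with $s=\sigma$ and $r=0$.

For the lower bound, assume $\delta>0$. Lemma C.1 applies unchanged to this server rule. Use the profile of Section C.2 with $a_-=\sqrt{b\sigma}$. Now $v(y)=|\mu(y)|$, so
$$a_-v(1)=\frac{a_-(a_-+b)}\sigma\le2b=16\,a_+v(0).$$
A round of all positive signs cancels a round of all negative signs. Lemma C.1 gives $\inf_t\mathbb E\|\nabla f(x_t)\|\ge c\sqrt{\bar\delta\sigma}$. $\square$
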